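# Four Samples per Source Suffice: Optimal Graph Transfer in High-dimensional Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transfer between Ising models have required source parameters that are close to, or centered at, a common value, or else individual sources that grow with the dimension. We show that a shared graph is enough. Consider sources on $p$ nodes with a common unknown graph, bounded degree and width, and otherwise arbitrary couplings, signs and external fields. Suppose each source supplies $n\ge4$ samples and each edge has root-mean-square coupling at least $\alpha$. Then the number of sources needed to recover the graph is of order
$$\Big(\frac1{n\alpha^2}+\frac1{n^2\alpha^4}\Big)\log p .$$
A deterministic algorithm attains this order in time nearly quadratic in $p$, at every temperature, with no incoherence condition and no source detection. It also tolerates off-graph couplings and corrupted sources up to the optimal order. For $n\le3$, no number of sources suffices. Our constant is exponential in the degree, and we prove that it must be. The main tool is a Gaussian domination inequality for pairs of samples from one source.

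## 1. Introduction

The graph of an Ising model records the conditional dependences among binary variables. When degrees and interaction strengths are bounded, one dataset of size of order $\alpha^{-2}\log p$ is necessary and sufficient to find all edges of strength $\alpha$ (Santhanam & Wainwright, 2012; Vuffray et al., 2016). Many studies have no dataset that large. They have many small ones, from different tissues, sites or populations.

Transfer learning tries to combine such datasets. Kim & Park (2026) pool selected sources and correct the pooled fit with $n_0$ target samples. Their selection theorem needs sources within $\ell_1$ distance $O(\sqrt{\log p/n_0})$ of the target and edges of strength $\Omega(\sqrt{\log p/n_0})$. At bounded degree, the target alone already suffices at that order of signal strength. Xie & Honorio (2022) allow very small sources, but their source parameters must be random and centered so that pooling is nearly unbiased. Two basic questions remain: what must the sources share, and how small can each of them be?

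If the sources share only a graph, both standard approaches break down. Pooling can erase edges whose signs vary, and it creates spurious edges when fields vary. A separate fit for each source meets the incidental parameter problem (Neyman & Scott, 1948), because each handful of samples brings a new parameter vector. We avoid estimating source parameters altogether. Our method, *Replica-Ising*, compares samples within each source and searches for the coordinates on which they should be required to agree.

**Contributions.**

- **Efficient recovery from four samples per source.** Theorem 1 recovers the shared graph for arbitrary source parameters and unequal sample sizes. For fixed degree and width it takes $O(Np^2\log p)$ operations, where $N$ is the total sample size. To our knowledge, this is the first graph recovery guarantee for arbitrary Ising sources of bounded size.

- **Matching lower bounds.** Theorem 2 shows that each term in our signal requirement is necessary. Proposition 1 shows that three samples per source do not suffice. Theorem 3 shows that the constant must be exponential in the degree, even at high temperature.

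- **Dimension-free target estimation.** By Corollary 2, the squared error of each target neighborhood is then $O(1/n_0)$, with no factor $\log p$. The target couplings need not resemble those of any source.

**Notation.** Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $V_j=V\setminus\{j\}$. An Ising model with symmetric, zero-diagonal couplings $\theta$ and fields $b$ is the law
$$P(x)\propto\exp\Big(\sum_{j<k}\theta_{jk}x_jx_k+\sum_jb_jx_j\Big),\qquad x\in\{-1,1\}^p .$$
Its *width* is $\max_j(|b_j|+\sum_k|\theta_{jk}|)$. The neighborhood of $j$ in a graph $G=(V,E)$ is $\partial j$. We write $\|\cdot\|$ for the Euclidean norm and $x^+=\max(x,0)$.

**Organization.** Section 2 covers earlier work and the model. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses limitations. The appendix contains the assumptions, lemmas and proofs.

## 2. Background

### 2.1 Related Work

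For one dataset, nodewise logistic lasso recovers the graph under incoherence (Ravikumar et al., 2010). Later methods removed that condition (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017).

Transfer under small $\ell_1$ contrasts was developed for regression by Li et al. (2022) and Tian & Feng (2023), and for Ising models by Kim & Park (2026). Joint estimators with group penalties allow different parameters, but their selection guarantees need each dataset to grow with $p$ (Honorio et al., 2012; Guo et al., 2015).

The closest work is Xie & Honorio (2022). They recover a shared graph of degree $d$ from $O(d^3\log p)$ pooled samples. They assume random tasks, incoherence, and a pooled population score that nearly vanishes at a common parameter. We remove all three assumptions. Theorems 2 and 3 show that doing so changes the sample complexity. For directed graphs, Guo et al. (2023) identify structure from many environments when the mechanisms vary independently. We need no such independence.

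Several ideas are borrowed.

- Canonne et al. (2018) test conditional independence in stratified $2\times2$ tables with a four-sample statistic, and they prove lower bounds by matching three moments. The role of the number four for a single pair of variables is theirs. Combining such statistics with exhaustive search over conditioning sets, as in Bresler et al. (2013), would take time $p^{\Omega(d)}$.
- Detection thresholds involving $\sqrt{S\log p}$ for $S$ tasks are familiar from multi-task normal means (Kolar et al., 2011).
- Duplicated spins (Lebowitz, 1974) and Gaussian domination (Fröhlich et al., 1976) come from statistical mechanics.
- Our reweighting follows the pattern of Clarkson (1995), and screening followed by pruning follows Bresler (2015).

The main new ingredient is inequality (5) below. It makes these tools work across sources that cannot be estimated individually.

### 2.2 Transfer Learning

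We observe $S$ source datasets of sizes $n_1,\dots,n_S$, with $N=\sum_sn_s$. Each source in an unknown set $\mathcal A$ is drawn from an Ising model $(\theta^{(s)},b^{(s)})$ of width at most $\lambda$. The other sources are arbitrary.

The goal is an unknown graph $G=(V,E)$ of maximum degree at most $d$, namely the target graph or a graph containing it. Target data, if available, can be counted as one of the sources.

Put $m_s=\lfloor n_s/4\rfloor$, so that $n_s/7\le m_s\le n_s/4$ when $n_s\ge4$. For $s\in\mathcal A$ let $h_{s,j}=\sum_{k\notin\partial j}|\theta^{(s)}_{jk}|$, and for $s\notin\mathcal A$ let $h_{s,j}=1$. Define the *energy* of an edge and the *leakage* by
$$\mathcal E_{jk}=\sum_{s\in\mathcal A}m_s\big(\theta^{(s)}_{jk}\big)^2,\qquad \mathcal H=\max_j\sum_{s=1}^Sm_sh_{s,j}^2 .$$
Differences between sources on the edges of $G$, and differences in their fields, contribute nothing to $\mathcal H$.

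### 2.3 Ising Models

The conditional mean of a spin is $\mathbb E[X_j\mid X_{V_j}]=\tanh u_j(X)$, where $u_j(x)=b_j+\sum_l\theta_{jl}x_l$. Let $X,Y$ be independent draws from one model of width at most $\lambda$, and put $\Delta=(X-Y)/2\in\{0,\pm1\}^p$. The mean value theorem gives
$$\mathbb E[\Delta_j\mid X_{V_j},Y_{V_j}]=a\sum_{l}\theta_{jl}\Delta_l,\qquad a=a(X_{V_j},Y_{V_j})\in[\cosh^{-2}\lambda,\,1].\tag{1}$$
Thus, if the two samples agree on the neighbors of $j$, then $\Delta_j$ has conditional mean zero whatever the parameters are.

## 3. Methodology

### 3.1 Within-Source Statistics

Fix a node $j$. A *weight vector* is an element $w$ of $([0,1]\cup\{\infty\})^{V_j}$. Its pinned set, size and kernel are
$$I(w)=\{k:w_k=\infty\},\qquad |w|=\sum_k\min(w_k,1),\qquad \kappa_w(\Delta)=\exp\Big(-\sum_kw_k\Delta_k^2\Big),$$
with $\infty\cdot0=0$. The kernel forces two samples to agree on $I(w)$ and rewards agreement elsewhere. We identify a set $B\subseteq V_j$ with the weight vector equal to $\infty$ on $B$ and $0$ off $B$.

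Split $4m_s$ samples of source $s$ into two groups of $m_s$ disjoint pairs, discarding sources with $m_s=0$. For $k\in V_j$, let $\hat\Gamma_{s,k}(w)$ and $\hat\Gamma'_{s,k}(w)$ be the averages of $\Delta_j\Delta_k\kappa_w(\Delta)$ over the two groups. The score of $k$ is
$$\hat T_k(w)=\sum_sm_s\,\hat\Gamma_{s,k}(w)\,\hat\Gamma'_{s,k}(w).\tag{2}$$
For $s\in\mathcal A$, the summand is unbiased for a square. Couplings of opposite signs in different sources therefore cannot cancel.

### 3.2 The Replica-Ising Algorithm

Define
$$c=\frac1{4(\lambda+2)\cosh^6(\lambda+1)},\qquad K=\min\Big\{\frac1c,\ 2d\,(d!)^2\log\frac{2d}c\Big\},\qquad L=8dK.\tag{3}$$

**Algorithm 1: Replica-Ising**

**Input:** the source data, $d$, $\lambda$, and a noise level $\nu$. Run Steps 1 and 2 for each node $j$.

**Step 1 (Screening).** Let $\pi$ be the uniform distribution on $V_j$. Repeat the following at most $\lfloor2L\log p\rfloor+1$ times.

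1. Set $w_k=L\pi_k$ if $L\pi_k\le1$, and $w_k=\infty$ otherwise. Set $I=I(w)$.
2. Compute $M=\max_k\hat T_k(w)^+$. If $M\le e^{3L}\nu$, go to Step 2.
3. Multiply each $\pi_k$ by $1+\hat T_k(w)^+/M$ and renormalize.

**Step 2 (Pruning).** Node $j$ selects those $k\in I$ with $\hat T_k(I\setminus\{k\})>e^{7L}\nu$.

**Step 3 (Symmetrization).** Output the set $\hat E$ of pairs whose endpoints select each other.

At low temperature, distant nodes can outscore true neighbors. However, spreading a total weight $L$ according to $\pi$ suppresses the $\pi$-average score by a factor of order $1/L$, relative to the total score of the neighbors. The neighbors therefore gain weight until they are pinned.

### 3.3 Target Estimation

Given $\hat E$ and target samples $x_1,\dots,x_{n_0}$, fix $j$. Let $z_i$ consist of a constant $1$ and the coordinates of $x_i$ adjacent to $j$ in $\hat E$. Starting from $\beta_1=0$, make one pass of projected stochastic gradient descent on the logistic loss:
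$$\beta_{i+1}=\Pi\Big(\beta_i-\frac d{c\,i}\big(\tanh(\beta_i\cdot z_i)-x_{ij}\big)z_i\Big).\tag{4}$$
Here $\Pi$ is Euclidean projection onto $\{\|\beta\|_1\le\lambda\}$. The estimate $(\hat b_j,\hat\theta_{j\cdot})$ is $\beta_{n_0+1}$, extended by zeros. Restricting the target fit to a learned support follows Xie & Honorio (2022).

## 4. Theoretical Analysis

An *instance* is a graph and a family of sources satisfying Assumptions 1 and 2 in Appendix S.1, which formalize Section 2.2. Throughout, $\delta\in(0,1)$, $t=\log(4p/\delta)$ and $C=e^{10L}$. The constant $C$ depends only on $d$ and $\lambda$.

### 4.1 Selection Consistency of Algorithm 1

**Theorem 1 (Graph recovery).** *Run Algorithm 1 with any $\nu\ge\sqrt{St}+t+\mathcal H$. On every instance, with probability at least $1-\delta$,*
$$\big\{\{j,k\}\in E:\ \mathcal E_{jk}\ge C\nu\big\}\ \subseteq\ \hat E\ \subseteq\ E .$$
*In particular, $\hat E=E$ on this event if every edge has energy at least $C\nu$. The algorithm uses $O(LNp^2\log p)$ arithmetic operations.*

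**Decomposition of the threshold.** For fixed $d$, $\lambda$ and $\delta$, the required energy has order
$$\underbrace{\log p}_{\text{locating the edges}}+\underbrace{\sqrt{S\log p}}_{\text{source-specific parameters}}+\underbrace{\mathcal H}_{\text{departures from the graph}} .$$
The first term is the cost for a single dataset. Thus $O(\log p)$ sources with unrelated parameters on $G$ are as useful, up to a constant, as one homogeneous dataset of the same total size and energy.

**Remark 1 (Pooling).** Recode each variable in each source by an independent random sign. This preserves $G$, the energies and the scores (2). It also makes every single observation uniform on $\{-1,1\}^p$, so the pooled population law contains no information about $G$.

**Remark 2 (Sources close to the target).** Suppose $G$ is the graph of a target $\theta^*$, and every source is in $\mathcal A$ with $n_s\ge4$. Suppose also that each row of each $\theta^{(s)}$ is within $\ell_1$ distance $h$ of the corresponding target row. Then $\mathcal H\le h^2\sum_sm_s$. Using this bound in $\nu$, Theorem 1 gives exact recovery when
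$$\min_{\{j,k\}\in E}|\theta^*_{jk}|\ge h+\sqrt C\,\Big(h+\sqrt{7(\sqrt{St}+t)/N}\Big).$$
For fixed $d,\lambda,\delta$ and $S=O(\log p)$, this has order $h+\sqrt{\log p/N}$. Kim & Park (2026) require order $\sqrt{\log p/n_0}$. Their conditions depend more mildly on the degree.

**Remark 3 (Unknown relevance).** If the irrelevant sources follow $r$ other graphs of degree $d$, apply Theorem 1 to the union graph, whose degree is at most $(r+1)d$. Every target edge of sufficient energy is retained, even when most sources are irrelevant. The relevant sources need not be identified.

### 4.2 Lower Bounds

The following bounds apply to all estimators based on the $S$ datasets, efficient or not.

**Theorem 2 (Optimality of the threshold).** *Let all $n_s\ge4$, let $H\ge0$, and suppose*
$$0<\mathcal E_0\le\min\Big\{\frac{\sqrt{S\log p}+\log p+H}{15},\ \lambda^2S\min_sm_s\Big\}.$$
*Then every estimator has $\mathbb P(\hat E\ne E)\ge1/4$ on some instance in which $\mathcal H\le H$ and every edge has energy at least $\mathcal E_0$.*

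The second term in the minimum only ensures that the hard instances have width at most $\lambda$.

**Corollary 1 (Number of sources).** *Let $n_s=n\ge4$ and $0<\alpha\le\lambda$. Consider instances with $\mathcal H=0$ in which $S^{-1}\sum_s(\theta^{(s)}_{jk})^2\ge\alpha^2$ on every edge. Put $\Psi=(n\alpha^2)^{-1}+(n\alpha^2)^{-2}$.*

1. *If $S\ge196\,C^2\,\Psi\,t$, then Algorithm 1 with $\nu=\sqrt{St}+t$ recovers $G$ with probability at least $1-\delta$.*
2. *If $S\le\Psi\log p/32$, then every estimator fails with probability at least $1/4$ on some such instance.*

*Proof.* In the first case, each energy is at least $Sn\alpha^2/7\ge2C\max(\sqrt{St},t)$, so Theorem 1 applies. In the second case, $Sn\alpha^2\le\frac14\max(\sqrt{S\log p},\log p)$. Theorem 2 then applies with $\mathcal E_0=S\lfloor n/4\rfloor\alpha^2$ and $H=0$. ∎

The next result adapts the moment matching idea of Canonne et al. (2018).

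**Proposition 1 (Three samples do not suffice).** *For each $\lambda>0$ there is $\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$ and all $n_s\le3$, then for every $S$, every estimator fails with probability at least $1/2$ on some instance. In that instance, all sources are Ising models with graph exactly $G$, and all edge couplings have absolute value $\alpha$.*

**Theorem 3 (Exponential dependence on the degree).** *Fix $n\ge4$, $d\ge2$, $p\ge d+1$ and $\lambda>0$, and let $\alpha>0$ be sufficiently small. Suppose an estimator succeeds with probability at least $3/4$ on all instances with $n_s=n$, $\mathcal H=0$, and $|\theta^{(s)}_{jk}|\ge\alpha$ for every edge and source. Then*
$$S\ge\frac{\exp\{(d-1)/3^n\}}{24\,n^4\alpha^4}.$$

By (3), $\log C=O(d)$ for fixed $\lambda$, and $\log C=O(1+\lambda)$ for fixed $d$. Comparing Theorem 3 with Corollary 1 at $n=4$ and $p=d+1$ shows that the first order cannot be improved. Exponential dependence on $\lambda$ is already necessary for one dataset (Santhanam & Wainwright, 2012).

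### 4.3 Estimation of the Target

**Corollary 2 (Target error without $\log p$).** *Let the target $(\theta^*,b^*)$ have width at most $\lambda$. Suppose each of its edges lies in $E$ and has energy at least $C\nu$. Let the $n_0\ge1$ i.i.d. target samples be independent of the source data. On the event of Theorem 1, for every $j$,*
$$\mathbb E\big[(\hat b_j-b_j^*)^2+\|\hat\theta_{j\cdot}-\theta^*_{j\cdot}\|^2\ \big|\ \text{source data}\big]\le\frac{8d^3}{c^2\,n_0}.$$

## 5. Discussion

For Ising models of bounded degree and width, transferring a graph does not require similar parameters. Four samples per source are necessary and sufficient. The statistical cost of unrelated parameters is the additive term $\sqrt{S\log p}$, and a nearly quadratic algorithm attains it.

The results are theoretical, and we report no experiments. The thresholds in Algorithm 1 are far too conservative for direct use, and they require upper bounds on $d$, $\lambda$ and $\mathcal H$. The order of $\log C$ is sharp in each of $d$ and $\lambda$ with the other fixed, but we do not know its joint order. It is also open how large each source must be before the constant can be made polynomial in $d$.

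## References

- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42.
- Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.
- Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.* 35.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.
- Fröhlich, J., Simon, B., and Spencer, T. (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50.
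- Guo, J., Cheng, J., Levina, E., Michailidis, G., and Zhu, J. (2015). Estimating heterogeneous graphical models for discrete data with an application to roll call voting. *Ann. Appl. Stat.* 9.
- Guo, S., Tóth, V., Schölkopf, B., and Huszár, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*.
- Honorio, J., Jaakkola, T., and Samaras, D. (2012). On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255.
- Kim, J. and Park, S. (2026). Transfer learning in high-dimensional Ising models. *ICML*. arXiv:2607.03005.
- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Kolar, M., Lafferty, J., and Wasserman, L. (2011). Union support recovery in multi-task learning. *JMLR* 12.
- Lebowitz, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.* 35.
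- Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS B* 84.
- Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Ravikumar, P., Wainwright, M. J., and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38.
- Santhanam, N. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory* 58.
- Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA* 118.
- Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
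- Xie, H. and Honorio, J. (2022). Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression. arXiv:2208.09539.

# APPENDIX

## S.1 Technical Assumptions for Section 4

**Assumption 1 (Sampling).** There is a nonrandom set $\mathcal A\subseteq\{1,\dots,S\}$ with the following property. The datasets in $\mathcal A$ are independent, and each consists of i.i.d. draws from an Ising model of width at most $\lambda$. The other datasets are arbitrary $\pm1$ arrays and may depend on those in $\mathcal A$.

**Assumption 2 (Degree).** The graph $G$ has maximum degree at most $d$, where $d\ge1$.

All curvature bounds below are derived from these two assumptions.

## S.2 Lemmas for Section 4

Bounds like Lemma 1 are known (Dagan et al., 2021). We include a short proof, based on the conditional centering of Chatterjee (2007).

**Lemma 1 (Variance of linear forms).** *If $X$ follows an Ising model of width at most $\omega$, then for all $v$,*
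$$\operatorname{Var}(v\cdot X)\ge\frac{\|v\|^2}{(1+\omega)\cosh^4\omega}.$$

Now fix a node $j$ and a weight vector $w$, and put $I=I(w)$ and $R=\partial j\setminus I$. For independent draws $X,Y$ from a source $s\in\mathcal A$, write
$$\langle f\rangle=\mathbb E[f(X,Y)\kappa_w(\Delta)],\qquad Z=\langle1\rangle,\qquad g=a\sum_{l\in\partial j}\theta^{(s)}_{jl}\Delta_l,$$
with $a$ as in (1). Define the population scores and the residual energy by
$$\Gamma_{s,k}(w)=\langle g\Delta_k\rangle,\qquad T_k(w)=\sum_{s\in\mathcal A}m_s\Gamma_{s,k}(w)^2,\qquad\mathcal R(I)=\sum_{l\in\partial j\setminus I}\mathcal E_{jl}.$$
Sums over $k\notin I$ range over $V_j\setminus I$.

**Lemma 2 (Gaussian domination).** *For real numbers $v_k$, let $W=\sum_{k\notin I}w_kv_k\Delta_k$ and $\sigma^2=\sum_{k\notin I}w_kv_k^2$. Then*
$$\langle e^{2zW}\rangle\le Ze^{z^2\sigma^2}\quad\text{for all }z\in\mathbb R,\qquad\text{and}\qquad\langle W^2\rangle\le Z\sigma^2/2 .$$

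**Lemma 3 (Neighbors dominate the scores).** *We have $Z\ge e^{-|w|}$, and $\langle a(v\cdot\Delta)^2\rangle\ge cZ\|v\|^2$ for every $v$ supported on $V_j\setminus I$. Moreover, $U=\sum_{l\in R}T_l(w)$ satisfies*
$$\sum_{k\notin I}w_kT_k(w)\le\frac K2\,U\tag{5}$$
*and*
$$\max_kT_k(w)\le\min\{KU,\ d\,\mathcal R(I)\},\qquad U\ge c^2e^{-2|w|}\,\mathcal R(I).\tag{6}$$

**Lemma 4 (Uniform concentration).** *Let $\nu\ge\sqrt{St}+t+\mathcal H$. With probability at least $1-\delta$, for all $j$, all $k\in V_j$ and all weight vectors with $|w|\le L$,*
$$|\hat T_k(w)-T_k(w)|\le8\sqrt{dL\nu\,\mathcal R(I(w))}+18L\nu .$$

## S.3 Proofs

### S.3.1 Proof of Lemma 1

Let $\xi_l=X_l-\tanh u_l(X)$ and $\psi=\sum_lv_l\xi_l$. Each $\xi_l$ is orthogonal to every function that does not depend on $X_l$. Also,
$$\mathbb E[\xi_lX_l]=\mathbb E\xi_l^2=\mathbb E\cosh^{-2}u_l(X)\in[\cosh^{-2}\omega,1].$$
Hence $\operatorname{Cov}(v\cdot X,\psi)\ge\|v\|^2\cosh^{-2}\omega$.

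For $k\ne l$, the variable $\xi_k$ is within $|\theta_{kl}|$ of $X_k-\tanh(u_k(X)-\theta_{kl}X_l)$, which does not depend on $X_l$. Thus $|\mathbb E\xi_k\xi_l|\le|\theta_{kl}|$, and so $\mathbb E\psi^2\le(1+\omega)\|v\|^2$. The Cauchy–Schwarz inequality gives the claim. ∎

### S.3.2 Proof of Lemma 2

Define
$$F(z)=\mathbb E\Big[\mathbf 1\{\Delta_I=0\}\exp\Big(-\sum_{k\notin I}w_k(\Delta_k-zv_k)^2\Big)\Big]=e^{-z^2\sigma^2}\langle e^{2zW}\rangle .$$
Let $\zeta_k\sim N(0,2w_k)$, for $k\in V_j\setminus I$, be independent, so that $e^{-w_kx^2}=\mathbb Ee^{\mathrm i\zeta_kx}$. Since $X$ and $Y$ are i.i.d.,
$$F(z)=\mathbb E_\zeta\Big[e^{-\mathrm iz\,\zeta\cdot v}\sum_{y\in\{\pm1\}^I}\big|\mathbb E_X\big[\mathbf 1\{X_I=y\}\,e^{\mathrm i\zeta\cdot X/2}\big]\big|^2\Big]\le F(0)=Z .$$
This is the first claim. The second follows from $0\ge F''(0)=4\langle W^2\rangle-2Z\sigma^2$. ∎

### S.3.3 Proof of Lemma 3

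**Step 1: Normalization and curvature.** We have $\mathbb P(\Delta_I=0)=\sum_y\mathbb P(X_I=y)^2\ge2^{-|I|}$. On that event, $\kappa_w\ge\exp(-\sum_{k\notin I}w_k)$. Hence $Z\ge e^{-|w|}$.

Under the probability measure $\langle\cdot\rangle/Z$, condition on $Y=y$. Then $X_I=y_I$. Since $\Delta_l^2=(1-X_ly_l)/2$, the other coordinates of $X$ form an Ising model with the original couplings and with fields
$$b_l+\sum_{k\in I}\theta_{lk}y_k+w_ly_l/2,$$
where we set $w_j=0$. Its width is at most $\lambda+1$. The conditional second moment of $v\cdot\Delta$ is at least a quarter of the conditional variance of $v\cdot X$. Lemma 1 and the bound $a\ge\cosh^{-2}\lambda$ now give $\langle a(v\cdot\Delta)^2\rangle\ge cZ\|v\|^2$.

**Step 2: Reduction to one source.** Fix $s\in\mathcal A$ and abbreviate
$$\vartheta=(\theta^{(s)}_{jl})_{l\in R},\qquad\Gamma_k=\Gamma_{s,k}(w),\qquad D=\sum_{l\in R}\Gamma_l^2 .$$
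On the support of $\kappa_w$ we have $g=a\,\vartheta\cdot\Delta_R$, so $\Gamma_k^2\le\|\vartheta\|_1^2\le d\|\vartheta\|^2$. Take $v_k=\Gamma_k$ in Lemma 2, so that $\sigma^2=\sum_{k\notin I}w_k\Gamma_k^2=\langle gW\rangle$. We will prove
$$D\ge c^2Z^2\|\vartheta\|^2,\qquad\Gamma_k^2\le KD,\qquad\sigma^2\le KD/2.\tag{7}$$
Multiplying these bounds by $m_s$ and summing over $\mathcal A$ gives (5) and (6). We may assume $\vartheta\neq0$, since otherwise all terms vanish.

**Step 3: The bounds with $1/c$ in place of $K$.** Let $q=\vartheta\cdot\Gamma_R=\langle a(\vartheta\cdot\Delta_R)^2\rangle$. Step 1 gives $q\ge cZ\|\vartheta\|^2$, and Cauchy–Schwarz gives $q^2\le\|\vartheta\|^2D$. Therefore
$$D\ge cZq\ge c^2Z^2\|\vartheta\|^2 .$$
Since $a\le1$, we have $Z\langle g^2\rangle\le Zq\le D/c$. Hence $\Gamma_k^2\le Z\langle g^2\rangle\le D/c$. By Lemma 2,
$$\sigma^4=\langle gW\rangle^2\le\langle g^2\rangle\,Z\sigma^2/2,$$
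so $\sigma^2\le D/(2c)$.

**Step 4: The bounds with the second term of (3).** We use the classical bound on the weights of threshold functions (Muroga, 1971). Consider the inequalities $y\cdot x\ge1$ in the unknown $y\in\mathbb R^R$, one for each $x\in\{0,\pm1\}^R$ with $\vartheta\cdot x>0$. A large multiple of $\vartheta$ satisfies them.

A minimal face of this polyhedron contains a point that solves a nonsingular square subsystem with equality and has its remaining coordinates zero. By Cramer's rule, this point $y$ has $\|y\|_\infty\le d!$. Since $g$ has the sign of $\vartheta\cdot\Delta_R$,
$$\langle|g|\rangle\le\langle g\;y\cdot\Delta_R\rangle=y\cdot\Gamma_R\le d!\sqrt{dD}.$$
In particular, $\Gamma_k^2\le\langle|g|\rangle^2\le d(d!)^2D$.

Next, $|g|\le\|\vartheta\|_1$ on the support of $\kappa_w$, and $\|\vartheta\|_1\langle|g|\rangle\ge q\ge cZ\|\vartheta\|_1^2/d$. Jensen's inequality and Lemma 2 give, for $z>0$,
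$$\exp\Big(2z\frac{\langle|gW|\rangle}{\langle|g|\rangle}\Big)\le\frac{\langle|g|e^{2z|W|}\rangle}{\langle|g|\rangle}\le\frac{2Z\|\vartheta\|_1}{\langle|g|\rangle}e^{z^2\sigma^2}\le\frac{2d}ce^{z^2\sigma^2}.$$
If $\sigma>0$, choose $z=\sqrt{\log(2d/c)}/\sigma$. Then $\sigma^2\le\langle|gW|\rangle\le\langle|g|\rangle\,\sigma\sqrt{\log(2d/c)}$, so
$$\sigma^2\le d(d!)^2\log(2d/c)\,D .$$
Together with Step 3, this proves (7). ∎

### S.3.4 Proof of Lemma 4

**Step 1: Pinned sets.** Fix $j$ and $k$. For a weight vector $w$, define vectors in $\mathbb R^{\mathcal A}$ by
$$\gamma_s(w)=\sqrt{m_s}\,\Gamma_{s,k}(w),\qquad\mu_s(w)=\sqrt{m_s}\,\mathbb E\hat\Gamma_{s,k}(w),\qquad\varepsilon_s(w)=\sqrt{m_s}\,\hat\Gamma_{s,k}(w)-\mu_s(w).$$
Define $\varepsilon'(w)$ in the same way from $\hat\Gamma'$. By (1),
$$\|\mu(w)-\gamma(w)\|^2\le\sum_{s\in\mathcal A}m_sh_{s,j}^2\le\nu.\tag{8}$$

Fix sets $B,B'\subseteq V_j$. The coordinates of $\varepsilon(B)$ and $\varepsilon'(B')$ are independent. By Hoeffding's lemma, each has moment generating function at most $e^{z^2/2}$. With $\zeta$ an independent standard normal and $z^2\le1/2$,
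$$\mathbb Ee^{z\varepsilon_s\varepsilon'_s}\le\mathbb Ee^{z^2\varepsilon_s^2/2}=\mathbb Ee^{z\zeta\varepsilon_s}\le(1-z^2)^{-1/2}\le e^{z^2}.$$
For $u>0$, Chernoff bounds show that the following hold with probability at least $1-6e^{-u}$:
$$\begin{gathered}|\mu(B)\cdot\varepsilon'(B')|\le\|\mu(B)\|\sqrt{2u},\qquad|\mu(B')\cdot\varepsilon(B)|\le\|\mu(B')\|\sqrt{2u},\\ |\varepsilon(B)\cdot\varepsilon'(B')|\le2\sqrt{Su}+3u .\end{gathered}\tag{9}$$
For the last bound, take $z=\min(\sqrt{u/S},1/\sqrt2)$.

Set $u=(|B|+|B'|+2)t$. The total failure probability over all $j,k,B,B'$ is at most
$$6p^2e^{-2t}(1+e^{-t})^{2p}\le\tfrac38\delta^2e^{\delta/2}\le\delta .$$
From now on, assume (9) holds for all of them.

**Step 2: General weights.** Given $w$ with $|w|\le L$, let $B$ contain each $l$ independently with probability $1-e^{-w_l}$. Let $B'$ be an independent copy of $B$. Then
$$\mathbb E_B\mathbf 1\{\Delta_B=0\}=\kappa_w(\Delta),\qquad B\supseteq I(w),\qquad\mathbb E_{B,B'}u\le(2L+2)t\le4Lt .$$
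By the first identity, $\mu(w)$, $\varepsilon(w)$ and $\varepsilon'(w)$ are the averages of their values at $B$.

Put $\rho=\sqrt{d\,\mathcal R(I(w))}$. By (6) and (8), $\|\gamma(w)\|\le\rho$ and $\|\mu(B)\|\le\rho+\sqrt\nu$. Average (9) over $B,B'$ and apply Jensen's inequality. This shows that the contribution of $\mathcal A$ to $\hat T_k(w)$ differs from $\|\mu(w)\|^2$ by at most
$$2(\rho+\sqrt\nu)\sqrt{8Lt}+4\sqrt{LSt}+12Lt .$$
By (8), $\|\mu(w)\|^2$ differs from $T_k(w)=\|\gamma(w)\|^2$ by at most $2\rho\sqrt\nu+\sum_{s\in\mathcal A}m_sh_{s,j}^2$. The remaining sources contribute at most $\sum_{s\notin\mathcal A}m_s$ in absolute value. These last two sums total at most $\mathcal H$. Adding all the terms gives at most $8\rho\sqrt{L\nu}+18L\nu$. ∎

### S.3.5 Proof of Theorem 1

Work on the event of Lemma 4 and fix $j$. All weight vectors used by the algorithm have size at most $L$. From (3) we have $c<1/100$, $K\ge2$ and $L\ge16\log(2d/c)\ge80$. In particular, $d/c\le e^{L/16}$. Put
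$$\eta=c^2e^{-2L}\ge e^{-17L/8},\qquad U_0=100\,dL^3\nu/\eta .$$
Then $2KU_0=25L^4\nu/\eta\le e^{3L}\nu$.

**Step 1: Error in one screening round.** Let $U$ be as in Lemma 3. By (6), $\mathcal R(I)\le U/\eta$. Lemma 4 and the arithmetic–geometric mean inequality give
$$\max_k|\hat T_k(w)-T_k(w)|\le8\sqrt{dL\nu U/\eta}+18L\nu\le\frac{U+U_0}{2L}.$$
If $U<U_0$, then $M\le KU_0+U_0/L\le e^{3L}\nu$, and screening stops.

If $U\ge U_0$, the error is at most $U/L$. Recall that $\hat T_k(w)=0$ for $k\in I$, and that $\pi_k=w_k/L$ for $k\notin I$. Then (5) and (6) give
$$M\le2KU,\qquad\sum_{l\in R}\hat T_l(w)^+\ge\frac U2,\qquad\sum_k\pi_k\hat T_k(w)^+\le\frac{KU}{2L}+\frac UL\le\frac U{8d}.\tag{10}$$

**Step 2: Screening stops in time.** Let $\Phi=\sum_{l\in\partial j}\log\pi_l$. Initially $\Phi\ge-d\log p$, and $\Phi\le0$ always. Every round that updates $\pi$ has $U\ge U_0$, so (10) applies. Using $x/2\le\log(1+x)\le x$ on $[0,1]$, the update increases $\Phi$ by at least
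$$\sum_{l\in R}\frac{\hat T_l(w)^+}{2M}-d\sum_k\frac{\pi_k\hat T_k(w)^+}M\ \ge\ \frac U{8M}\ \ge\ \frac1{16K}.$$
There are therefore at most $16dK\log p=2L\log p$ updates. Hence the loop ends in a round with $M\le e^{3L}\nu$.

**Step 3: Little energy remains unpinned.** In that last round, either $U<U_0$, or (10) gives $U\le2dM$. In both cases $U\le2de^{3L}\nu$. The final pinned set thus satisfies
$$d\,\mathcal R(I)\le dU/\eta\le2(d/c)^2e^{5L}\nu\le e^{6L}\nu.\tag{11}$$
In particular, $I$ contains every neighbor $k$ with $\mathcal E_{jk}\ge e^{10L}\nu$.

**Step 4: No false positives.** Let $k\in I\setminus\partial j$ and $B=I\setminus\{k\}$. Then $\mathcal R(B)=\mathcal R(I)$. By (6), Lemma 4 and (11),
$$\hat T_k(B)\le2d\,\mathcal R(I)+34L\nu<e^{7L}\nu .$$
So $k$ is not selected.

**Step 5: Strong edges are kept.** Let $k\in\partial j$ have $\mathcal E_{jk}\ge e^{10L}\nu$, and let $B=I\setminus\{k\}$. With brackets taken under the kernel $\kappa_B$,
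$$\Gamma_{s,k}(B)=\theta^{(s)}_{jk}\langle a\Delta_k^2\rangle+\sum_{l\in\partial j\setminus I}\theta^{(s)}_{jl}\langle a\Delta_l\Delta_k\rangle .$$
Lemma 3 gives $\langle a\Delta_k^2\rangle\ge\sqrt\eta$, and the other brackets have absolute value at most one. The triangle inequality in $\mathbb R^{\mathcal A}$ and (11) yield
$$\sqrt{T_k(B)}\ge\sqrt{\eta\,\mathcal E_{jk}}-\sqrt{d\,\mathcal R(I)}\ge\tfrac12\sqrt{\eta\,\mathcal E_{jk}} .$$
Also $\mathcal R(B)=\mathcal R(I)+\mathcal E_{jk}\le2\mathcal E_{jk}$. The error in Lemma 4 is therefore at most $30Le^{-5L}\mathcal E_{jk}\le\eta\,\mathcal E_{jk}/8$. Hence
$$\hat T_k(B)\ge\eta\,\mathcal E_{jk}/8>e^{7L}\nu,$$
and $k$ is selected.

These conclusions hold at all nodes simultaneously, which proves both inclusions. One screening round or pruning test takes $O(Np)$ operations. Each node needs $O(L\log p)$ of them, which gives the running time. ∎

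### S.3.6 Proof of Theorem 2

Put $\alpha_s=\sqrt{\mathcal E_0/(Sm_s)}\le\lambda$. Consider zero-field sources whose only coupling is $\pm\alpha_s$, on one common pair $e$. With $E=\{e\}$, the edge has energy $\mathcal E_0$ and the leakage is zero. With $E=\emptyset$, the same sources have leakage $\mathcal E_0$. If $\mathcal E_0\le H$, both instances are allowed, and every estimator errs with probability at least $1/2$ on one of them.

Otherwise, $7\mathcal E_0\le\max(\sqrt{S\log p},\log p)$. Let $Q_0$ be the law under which all observations are uniform, so that $E=\emptyset$. Under $Q_1$, choose $e$ uniformly among pairs and choose the $S$ signs independently and uniformly.

Let $\Lambda_e$ be the likelihood ratio given $e=\{j,k\}$. It depends only on the products $x_jx_k$ in the observations. Under $Q_0$, these products are independent for any two distinct pairs, so $\mathbb E_0[\Lambda_e\Lambda_{e'}]=1$ when $e\ne e'$. With $\tau_s=\tanh\alpha_s$,
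$$\mathbb E_0\Lambda_e^2=\prod_s\frac{(1+\tau_s^2)^{n_s}+(1-\tau_s^2)^{n_s}}2\le\cosh^S\Big(\frac{7\mathcal E_0}S\Big)\le\exp\Big(\min\Big\{7\mathcal E_0,\frac{49\mathcal E_0^2}{2S}\Big\}\Big)\le p .$$
Thus $\chi^2(Q_1\|Q_0)\le(p-1)/\binom p2\le1$, and the total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. ∎

### S.3.7 Proof of Proposition 1

For small $r>0$, consider two priors on the law of a pair of spins $(x,y)$.

- The first is uniform on the four laws $(1\pm rx\pm ry)/4$. Each has a coupling of absolute value $-\frac14\log(1-4r^2)$. Choose $r$ so that this equals $\alpha$.
- The second is uniform on the four laws $(1\pm\sqrt2\,rx)/4$ and $(1\pm\sqrt2\,ry)/4$. Each is a product law.

All eight laws are Ising models, and their widths tend to zero with $r$. Expanding the products shows that, under either prior, three samples have the joint law
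$$4^{-3}\Big(1+r^2\sum_{1\le i<i'\le3}(x_ix_{i'}+y_iy_{i'})\Big).$$
Fix a nonempty matching, make the unmatched spins uniform, and draw the laws independently across matched pairs and sources. The data have the same distribution under both priors. The graph is the matching under the first prior and is empty under the second. ∎

### S.3.8 Proof of Theorem 3

**Step 1: Two graphs.** Let $G_0$ join each of nodes $1,2$ to each of nodes $3,\dots,d+1$. Let $G_1$ add the edge $\{1,2\}$, with coupling $J$. All fields are zero.

Put $r=\min(\lambda,1)/(4d)$, and assume $\alpha\le\min\{r/2,1/(2n)\}$. Let the couplings $\vartheta$ on $G_0$ range over $\mathcal U=[r/2,r]^{2(d-1)}$. For $|J|\le\alpha$, the width is at most $\lambda$. The law of $n$ samples is
$$P_{\vartheta,J}(X)=\frac{\exp\{\vartheta\cdot\varphi(X)+J\psi(X)\}}{\mathcal Z(\vartheta,J)^n},$$
where $\mathcal Z$ is the partition function and
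$$\varphi=\Big(\sum_ix_{i1}x_{il},\ \sum_ix_{i2}x_{il}\Big)_{l=3}^{d+1},\qquad\psi=\sum_ix_{i1}x_{i2}.$$
Let $Q_1$ be the mixture in which $\vartheta$ is uniform on $\mathcal U$ and, independently, $J=\pm\alpha$ with equal probability.

**Step 2: Matching the law of $\varphi$.** For each of the finitely many values $y$ of $\varphi$, let $f_y(\vartheta)=P_{\vartheta,0}(\varphi=y)$. These functions are positive multiples of distinct exponentials, divided by a common function. They are therefore linearly independent on $\mathcal U$, and their Gram matrix under the uniform law is invertible.

Hence there is a unique $f$ in their span with $\mathbb E_\vartheta[ff_y]=Q_1(\varphi=y)$ for all $y$. Since $\sum_yf_y=1$, we have $\mathbb E_\vartheta f=1$, and $f\equiv1$ when $\alpha=0$. The coefficients of $f$ are continuous in $\alpha$, so $f$ is a probability density for small $\alpha$. Let $Q_0$ be the mixture of $P_{\vartheta,0}$ with density $f$. Then $\varphi$ has the same law under $Q_0$ and $Q_1$.

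**Step 3: Conditional laws.** Given $\varphi=y$, the law $Q_0$ is uniform. The law $Q_1$ is proportional to $A_+e^{\alpha\psi}+A_-e^{-\alpha\psi}$, where
$$A_\pm=\mathbb E_\vartheta\big[e^{\vartheta\cdot y}\mathcal Z(\vartheta,\pm\alpha)^{-n}\big].$$
Since $|\log(A_+/A_-)|\le2n\alpha$, this is proportional to $\cosh(\alpha\psi+\zeta_y)$ for some $|\zeta_y|\le n\alpha$. Consequently,
$$|Q_1/Q_0-1|\le\cosh(2n\alpha)-1\le4n^2\alpha^2 .$$

If $\sum_ix_{i1}x_{il}=n$ for some $l\in\{3,\dots,d+1\}$, then $\psi=\sum_ix_{i2}x_{il}$ is determined by $\varphi$, and $Q_1/Q_0=1$. Given the parameters and the first two columns of $X$, these $d-1$ events are independent. Each has probability at least $(1+e^{4r})^{-n}\ge3^{-n}$. Therefore
$$\chi^2(Q_1\|Q_0)\le16\,n^4\alpha^4\exp\{-(d-1)/3^n\}.$$

If $S$ is below the stated bound, then $\chi^2(Q_1^{\otimes S}\|Q_0^{\otimes S})\le e^{2/3}-1<1$. The total variation distance is then less than $1/2$, so some instance has error probability greater than $1/4$. ∎

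### S.3.9 Proof of Corollary 2

On the event of Theorem 1, the selected neighborhood of $j$ has at most $d$ nodes and contains the target neighborhood. Let $\beta^*$ be the true coefficient vector on it, including the field. The population loss
$$\ell(\beta)=\mathbb E\big[\log\cosh(\beta\cdot z)-X_j\,\beta\cdot z\big]$$
satisfies $\nabla\ell(\beta^*)=0$.

For a scalar $v_0$ and a vector $v$ on the selected neighborhood, Lemma 1 gives
$$v_0^2+\|v\|^2\le2(v_0+v\cdot\mathbb EX)^2+(2d+1)\|v\|^2\le3d(1+\lambda)\cosh^4\!\lambda\;\mathbb E(v_0+v\cdot X)^2 .$$
On the $\ell_1$ ball of radius $\lambda$, the Hessian of $\ell$ dominates $\cosh^{-2}\!\lambda\;\mathbb Ezz^\top$. Hence $\ell$ is $(c/d)$-strongly convex there. The stochastic gradients in (4) have squared norm at most $4(d+1)\le8d$.

Put $e_i=\mathbb E\|\beta_i-\beta^*\|^2$ and $D_0=8d^3/c^2$. Since projection is nonexpansive,
$$e_{i+1}\le(1-2/i)\,e_i+D_0/i^2 .$$
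This gives $e_2\le D_0$, and induction gives $e_{i+1}\le D_0/i$ for all $i\ge1$. Taking $i=n_0$ proves the claim. ∎
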